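# Cube Rounding Is PSPACE-Hard to Control: Inapproximability of All-Triple Complete-Path Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

A Cube sampler can lower the error of a matrix sketch by planning its moves. We show that no efficient planner can reliably realize this gain, unless PSPACE = BPP. The setting has fixed sample size, one auxiliary balancing variable, moves on any three units, and pairwise landing. For $N$ units with inclusion probabilities $1/2$ and scalar contributions in $[1,2]$, it is PSPACE-complete to distinguish optimal risk at most $2^{-N^{1-\varepsilon}}$ from optimal risk at least $N^{-\varepsilon}$, for every fixed $\varepsilon\in(0,1)$. The myopic policy always has risk below 4 on such inputs. For bounded rank-one positive semidefinite contributions in growing dimension, the hard gap is between $2^{-N^{\varepsilon/2}}$ and $N^{1-\varepsilon}$, while every policy has risk $O(N)$. Hardness persists when a zero-risk design with the required marginals is supplied with the input. The instances are worst-case constructions whose auxiliary scores are distinct but can be exponentially close. Without the auxiliary variable, a spanning-tree rule is within a factor $(N-1)^2$ of the best pairwise policy.

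## 1 Introduction

The cube method turns inclusion probabilities into a sample through mean-zero moves that respect balance constraints, followed by a landing step (Deville & Tillé, 2004). Anonymous (2026) treat the choice of moves as a control problem whose cost is the mean squared error of a matrix sketch. They show that the move of least immediate variance can be suboptimal, improve on it by lookahead, and give sound optimality certificates that leave some instances unclassified.

We ask how far this program can be taken. Can an efficient policy approximate the optimal risk on large populations? Can the regret of the myopic policy at least be estimated? We study both questions in their class of all-triple policies.

Our first contribution is a negative answer to both, unless PSPACE = BPP. For scalar contributions in $[1,2]$, no polynomial-time policy guarantees risk at most $2^{N^{1-\varepsilon}}J^*+N^{-\varepsilon}$, where $J^*$ is the optimum. For bounded rank-one contributions in growing dimension, none guarantees $J^*+N^{1-\varepsilon}$. The additive terms are tight up to a factor $O(N^\varepsilon)$: the myopic policy matches the first and an arbitrary policy matches the second.

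The second contribution locates the difficulty. A perfect sampling design is known for every hard instance, so the obstacle lies in choosing the moves. The auxiliary variable also matters: with only the sample-size constraint, the optimal pairwise policy can be approximated within a polynomial factor.

The third contribution is an unconditional six-unit family on which the ratio of myopic to optimal risk is unbounded. The six-unit example of Anonymous (2026) has ratio about 1.48.

## 2 Related Work

The control model and the performance measure are those of Anonymous (2026). The underlying martingale decomposition appears in Breidt & Chauvet (2011). Optimizing over all designs with prescribed marginals is a linear program with an optimal solution supported on at most $N$ samples (see Hasler et al., 2026), so good designs have short descriptions. The closest hardness result concerns this design problem. Zhang (2022) shows that it is NP-hard to decide whether unit vectors admit a mean-zero random signing whose signed sum has covariance zero, or whether every such covariance has operator norm above a constant. That result places no restriction on how the sample is generated.

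Games against a random opponent were introduced by Papadimitriou (1985). Condon et al. (1997) derive PSPACE-hardness of approximation for such games from proof systems, and Dean et al. (2005) prove PSPACE-hardness for adaptive stochastic packing. Our starting point is likewise Shamir's theorem (1992). Enforcing a move order in a game that has none goes back to Schaefer (1978). Separately convex potentials for martingales are due to Aumann & Hart (1986), and their multilinear extension from a grid is used by Matoušek & Plecháč (1998). Our pairwise result combines pivotal rounding along a tree (Deville & Tillé, 1998; Srinivasan, 2001) with a cluster lower bound in the style of Goemans & Williamson (1995).

**Scope of the contribution.** The new step is to realize a hard game by collinear triples in the plane, and to prove that partial, interleaved and noncollinear moves cannot circumvent it. The tools listed above are established.

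## 3 All-Triple Complete-Path Control

An instance consists of $p\in[0,1]^N$ with integer sum, distinct scores $x_i$, and matrix contributions $Z_i$. All data are rational and written in binary.

While at least three coordinates are fractional, a policy chooses three of them, say $i,j,l$. It may use the whole history and private randomness. The direction that preserves mass and auxiliary balance is

$$(u_i,u_j,u_l)=(x_j-x_l,\;x_l-x_i,\;x_i-x_j). \tag{1}$$

The state moves to one of the two endpoints of $(p+\mathbb Ru)\cap[0,1]^N$, with the probabilities that preserve its mean. When two fractional coordinates remain, landing selects exactly one of them, again preserving the mean. After at most $N$ steps the state is a binary vector $I$.

Write $\Delta M=\sum_i\Delta p_iZ_i$ for the change in the estimator during one step. Martingale increments are orthogonal, so

$$J(\pi):=\mathbb E\Big\|\sum_i(I_i-p_i)Z_i\Big\|_F^2=\mathbb E\sum_{\text{steps}}\|\Delta M\|_F^2. \tag{2}$$

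Let $J^*=\min_\pi J(\pi)$. The myopic policy $\mu$ minimizes the conditional expectation of the next term in (2), with lexicographic ties.

Let $D_c$ be the $d\times d$ matrix whose only nonzero entry is a 1 in position $(c,c)$. A **half-sample instance** has $p_i=1/2$ and $Z_i=\zeta_iD_{c(i)}$ with $\zeta_i\in[1,2]$. It is **scalar** if $d=1$. These are Gram-sketch instances, since $Z_i=z_iz_i^\top/p_i$ for a feature row $z_i$ along a coordinate axis.

## 4 The Tractable Side

**Proposition 1 (Guarantees without planning).** If $\|Z_i\|_F\le2$ for all $i$, every policy satisfies

$$J(\pi)\le12\sum_ip_i(1-p_i)\le3N.$$

If the contributions are scalars in $[1,2]$, then $J(\mu)<4$.

Now remove the auxiliary constraint, so that each move acts on two fractional units in direction $(1,-1)$. Let $J^*_{\rm pair}$ be the optimal risk among these policies.

**Theorem 2 (Polynomial approximation without auxiliary balance).** For arbitrary contributions and any $p$ with integer sum, a polynomial-time pairwise policy has risk at most $(N-1)^2J^*_{\rm pair}$.

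The policy rounds along a minimum spanning tree of the contributions. It minimizes the variance of the sample count in every single-linkage cluster simultaneously. Appendix A.1 proves both statements.

## 5 The Intractable Side

**Proposition 3 (Unbounded regret ratio on six units).** For rational $0<t\le1/24$, take $p_i=1/2$ and

$$x=(0,\,t,\,1,\,1+2t,\,2,\,2+t),\qquad Z=(1,\,1,\,\tfrac32,\,\tfrac32,\,2,\,2).$$

The unique myopic first move is $(1,3,5)$. Every policy that starts with this move has risk at least $1/16$, whereas $J^*=O(t)$.

Exhaustive search repairs this example. The main theorem shows what happens when the population grows.

**Theorem 4 (Inapproximability of complete-path risk).** Fix $0<\varepsilon<1$. Each of the following promise problems, restricted to $N\ge N_0(\varepsilon)$, is PSPACE-complete under polynomial-time many-one reductions.

(a) Given a scalar half-sample instance, distinguish

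$$J^*\le2^{-N^{1-\varepsilon}}\qquad\text{from}\qquad J^*\ge N^{-\varepsilon}.$$

(b) Given a half-sample instance with $d$ part of the input, distinguish

$$J^*\le2^{-N^{\varepsilon/2}}\qquad\text{from}\qquad J^*\ge N^{1-\varepsilon}.$$

Both remain hard if the input also contains a sample of size $N/2$ such that a fair choice between it and its complement has risk zero.

By Proposition 1, the thresholds $N^{-\varepsilon}$ and $N^{1-\varepsilon}$ cannot be raised above $4$ and $3N$, respectively. Section 7 gives the construction, and Appendix A completes the proofs.

## 6 Consequences for Controllers and Certificates

**Corollary 5 (Limits of efficient planning).** Fix $0<\varepsilon<1$. Unless PSPACE = BPP, no randomized polynomial-time algorithm can do any of the following:

1. run an all-triple policy with $J(\pi)\le2^{N^{1-\varepsilon}}J^*+N^{-\varepsilon}$ on every scalar half-sample instance;
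2. run an all-triple policy with $J(\pi)\le J^*+N^{1-\varepsilon}$ on every half-sample instance;
3. estimate $J(\mu)/J^*$ within a factor $2^{N^{1-\varepsilon}}$ on every scalar half-sample instance.

Moreover, unless PSPACE = MA, policies as in item 1 cannot always be described by polynomial-size circuits, even if the circuit may depend arbitrarily on the instance.

Here $0/0=1$, and a positive number divided by zero is infinite. The classes BPP and MA are the bounded-error randomized analogues of P and NP.

Item 3 limits any efficient refinement of the regret bracket of Anonymous (2026, Theorem 10). The last statement limits their use of witness policies: under the stated assumption, a near-optimal witness need not have a short executable description.

## 7 Encoding a Game in a Cube Instance

For scalar contributions, a move has zero cost exactly when its three points $(x_i,Z_i)$ are collinear. We place many units at or very near each point of a planar configuration. The sampler must make the mass at every point integral, and it can cheaply transfer mass only along the lines. These integrality conditions will encode congruences modulo 4.

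**The game.** A *selector game* has an even number of *selectors* $g$, each with its own nonempty set $E_g$ of *options*. Let $E$ be the set of all options. There is also a set of *checks* and an extra symbol $o$, the *dump*.

Each option $e$ has a list $j_1,\dots,j_h$ of distinct checks, where $h=h(e)\ge0$. It also has an *end* $\kappa(e)$, which is either $o$ or a check outside the list. For each check $j$, put

$$A_{je}=\begin{cases}2,&j\text{ is in the list of }e,\\(-1)^{h(e)},&j=\kappa(e),\\0,&\text{otherwise.}\end{cases}$$

Play starts at $\theta=0\in\mathbb Z^E$. At each turn the player chooses an option $e$ of any unplayed selector, and a fair coin sets $\theta_e=\pm1$. After every selector has been played, the player wins if $A\theta\equiv0\pmod4$. A *position* is a vector reachable in this way. Let $W(\theta)$ be the least probability of losing from position $\theta$.

**Lemma 6 (Hardness of the game).** It is PSPACE-hard to distinguish $W(0)=0$ from $W(0)\ge1/8$, even when a winning final position is supplied.

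**Types and lines.** The *types* are the selectors, the checks, the dump, and private types $w_{-2},w_{-1},\dots,w_{h+1}$ for each option. Call $w_{-2}$ and $w_{h+1}$ *tips*, and the other private types *relays*. Let $T$ be the number of types, and let $[\tau]\in\mathbb R^T$ be the basis vector of type $\tau$.

For $e\in E_g$, set $j_0=g$ and define the *lines*

$$\begin{aligned}
L_{e,-1}&=[w_{-1}]-4[w_{-2}]+3[o],\\
L_{e,m}&=[w_{m-1}]-2[j_m]+[w_m]\qquad(0\le m\le h),\\
L_{e,h+1}&=[w_h]-4[w_{h+1}]+3[\kappa(e)].
\end{aligned}\tag{3}$$

The entries of each line sum to zero. Rounding a selector of mass $1/2$ along $L_{e,0}$ leaves residue $\pm1/4$ at $w_{-1}$ and $w_0$. The remaining lines pass these residues to the checks and the dump. Integrality at the tips forces them to be multiples of $1/4$.

**Lemma 7 (Planar realization).** Put $B=16T^4$. In polynomial time one can find $X,Y\in\mathbb Z^T$, each with distinct entries of absolute value at most $B$, such that:

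- $X\cdot L=Y\cdot L=0$ for every line $L$;
- three points $(X_\tau,Y_\tau)$ are collinear only if their types form the support of a line.

**The instance.** Choose positive integers $d,k$ with $\delta:=2^{-k}\le1/(12B)$. For each *copy* $c\in\{1,\dots,d\}$ and each type $\tau$, create a *class* of units. It has one unit if $\tau$ is a selector and $10Tk$ units otherwise. Number all units from $1$ to $N$. A unit $i$ in class $(c,\tau)$ has

$$p_i=\frac12,\qquad x_i=X_\tau+3Bc+\frac{\delta i}{N},\qquad Z_i=\zeta_\tau D_c,\qquad \zeta_\tau=\frac32+\frac{Y_\tau}{2B}. \tag{4}$$

This is a half-sample instance with distinct scores. Each copy has integer mass, and $dk\le N\le10T^2dk$.

**Proposition 8 (Transfer from the game).** There is an absolute constant $c_0>0$ such that the following hold.

(i) If $W(0)=0$, then $J^*\le210N^5(31/32)^k$.

(ii) If $W(0)\ge1/8$, then $J^*\ge c_0\,d\,T^{-22}$.

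(iii) A winning final position yields, in polynomial time, a sample as in the last sentence of Theorem 4.

The lower bound is independent of $k$. Enlarging the classes therefore drives the risk of a winnable instance to zero while leaving the bound in (ii) unchanged.

## 8 Limitations

The hardness results concern all-triple flight with pairwise landing. They do not cover four-unit directions, as used by Incremental Gram-Cube, or unrestricted nullspace moves. The instances have uncentered features and nearly tied scores, and they say nothing about how often planning helps on natural data.

Corollary 5 concerns polynomial-time procedures, so it does not directly cover lookahead with an exactly evaluated myopic tail. We do not determine the complexity of testing the equality $J(\mu)=J^*$, or the best factor in Theorem 2.

## 9 Conclusion

With one auxiliary variable, all-triple Cube rounding is expressive enough to simulate an interactive proof. Its optimal risk is PSPACE-hard to approximate, even for scalar contributions and even when a perfect design is known. Unless PSPACE = BPP, efficient planning cannot improve the worst-case additive guarantees of Proposition 1 by any fixed power of $N$.

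## AI Use and Reproducibility Statement

This paper was written by an AI model and has not been checked by a human or a proof assistant. It reports no experiments. Apart from textbook facts, the only imported result is Shamir's theorem, stated in Appendix A.3.

## A Full Proofs

### A.1 Proposition 1 and Theorem 2

**Proposition 1.** A step changes at most three coordinates, so $\|\Delta M\|_F^2\le12\|\Delta p\|_2^2$. Since $\mathbb E\sum\|\Delta p\|_2^2=\sum_ip_i(1-p_i)$, the first bound follows.

For scalars, suppose $n\ge3$ units are fractional. Some three of them, consecutive in the order of their contributions, have range $s\le\min\{1,2/(n-2)\}$. A move on these has $\sum_i\Delta p_i=0$ and $\|\Delta p\|_1\le2$, so $|\Delta M|\le s$. The myopic move therefore costs at most $s^2$. Each value of $n$ occurs at most once, and landing costs at most $1/4$. Thus

$$J(\mu)\le2+4\sum_{m\ge3}m^{-2}+\tfrac14<4.\qquad\square$$

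**Theorem 2.** For $r\ge0$, let $\mathcal C_r$ be the components of the graph that joins $i,j$ when $\|Z_i-Z_j\|_F^2\le r$. Let $q_C$ be the fractional part of $\sum_{i\in C}p_i$, and put

$$\Lambda=\frac12\int_0^\infty\sum_{C\in\mathcal C_r}q_C(1-q_C)\,dr.$$

Write a step as $\Delta p_i=-\Delta p_j=\gamma$. For every pairwise policy,

$$2\,\mathbb E\sum_{\substack{\text{steps between}\\\text{components of }\mathcal C_r}}\gamma^2=\sum_{C\in\mathcal C_r}\operatorname{Var}\Big(\sum_{i\in C}I_i\Big)\ge\sum_{C\in\mathcal C_r}q_C(1-q_C). \tag{5}$$

The inequality holds because each count is an integer with prescribed mean. Every step on the left has $\|Z_i-Z_j\|_F^2>r$, so integration gives $J^*_{\rm pair}\ge\Lambda$.

Now run Kruskal's algorithm on the contributions. When an edge of length $\ell$ joins two components that each contain a fractional unit, move on those two units. Every component then retains at most one fractional unit.

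After all edges with $\ell^2\le r$ have been processed, each $C\in\mathcal C_r$ still has its original mass. Its final count is thus the floor or ceiling of that mass, and (5) is an equality. The steps on its left are exactly those with $\ell^2>r$. Hence $\mathbb E\sum\gamma^2\ell^2=\Lambda$. The two units in a step are at distance at most $(N-1)\ell$, so the risk is at most $(N-1)^2\Lambda$. $\square$

### A.2 Finishing cheaply, and the six-unit family

**Lemma 9.** Suppose the units are partitioned into classes. Within a class, contributions are equal and have norm at most 2, and scores lie in $[a,a+\delta]$. Assume that the base points $a$ are distinct integers for distinct classes and that $\delta\le1/12$. If every class mass is within $\eta$ of an integer, some policy has risk at most $12N\eta+48N^2\delta$.

*Proof.* As long as possible, choose a triple containing two units of one class. Such a move transfers mass $\beta$ between at most two classes. Auxiliary balance and the separation of the base points give $|\beta|\le3\delta$. Hence $\|\Delta M\|_F\le12\delta$, and these moves cost at most $144N\delta^2\le12N\delta$ in total.

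When this stage ends, there are two possibilities. Only two fractional units may remain, both in one class, and then landing is free. Otherwise each class has at most one fractional unit, which is within $\eta+3N\delta$ of 0 or 1. Proposition 1 bounds the remaining risk by $12N(\eta+3N\delta)$. $\square$

**Proposition 3.** Lemma 9, with classes $\{1,2\},\{3,4\},\{5,6\}$, $\eta=0$ and $\delta=2t$, gives $J^*=O(t)$.

A collinear triple must contain one unit from each class, with its middle score equal to the average of the other two. Only $(1,3,5)$ qualifies, so it is the unique move of zero cost. After this move the first class has mass $3/4$ or $5/4$. Under any continuation, its final count therefore differs from 1 with probability at least $1/4$.

If the three final counts are $n_1,n_2,n_3\in\{0,1,2\}$, they sum to 3 and the error is $(n_3-n_1)/2$. The error can vanish only when $n_1=1$, and otherwise its square is at least $1/4$. The risk is at least $1/16$. $\square$

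### A.3 Hardness of the selector game

Shamir (1992) proves that every language in PSPACE has a polynomial-time public-coin interactive proof that accepts members with probability 1, for a suitable prover, and nonmembers with probability at most $1/2$, for every prover.

Insert unused bits so that prover bits and coins alternate. Encode the verifier's final test as a 3-CNF formula whose auxiliary variables are further prover bits at the end. Finally, prepend a new round and add its coin $r_1$ as a literal to every clause.

This gives a formula $\Phi(b_1,r_1,\dots,b_n,r_n)$ with at most four variables per clause, satisfied whenever $r_1=1$. The player chooses each $b_t$ knowing the earlier variables, and each $r_t$ is a fair bit. The optimal satisfaction probability is 1 for members and at most $3/4$ for nonmembers.

**Construction for Lemma 6.** Use the following selectors.

- For $1\le t\le n+1$, selector $g_t$ *owns* those of $r_{t-1},b_t$ that exist. Its options are the assignments to these variables.
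- For $1\le t\le n$, selector $g'_t$ has a single option.
- Each clause is a selector whose options are the satisfying assignments to its variables.

Repeat a clause if needed to make the number of selectors even.

For every variable $z$ of a clause $C$, create a check $(C,z)$. Put it in the list of each option that sets $z=1$ and belongs to $C$ or to the owner of $z$. At the end of play, this check holds exactly when the two chosen options agree on $z$.

For every $t\le n$, create a check $K_t$. Put it in the list of each option of $g_{t+1}$ that sets $r_t=1$, and make it the end of all options of $g_t$ and $g'_t$. All other options end at $o$.

The plays of $g_t$ and $g'_t$ contribute signs $s,s'\in\{\pm1\}$ to $K_t$, so this check reads $s+s'+2r_t\equiv0\pmod4$. It holds exactly when $r_t$ equals $r_t^*:=\mathbf 1\{s=s'\}$. The bit $r_t^*$ is fixed by the later of the two plays, and it is fair given everything before that coin toss.

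**A winning final position.** Take any assignment with $r_1=1$ and the corresponding options. Give all selectors other than the $g'_t$ the sign $+1$, and choose the sign of each $g'_t$ to satisfy $K_t$.

**Members.** Play $g_1,g'_1,\dots,g_n,g'_n,g_{n+1}$ in order, reporting each $r_t^*$ truthfully and following the prover's strategy for $b_t$. Then play the clauses consistently. This always wins.

**Nonmembers.** Call a move *early* if it plays $g_{t+1}$ while $g_t$ or $g'_t$ is unplayed. A strategy with no early moves chooses $b_t$ before $r_t^*$ is drawn, and $b_{t+1}$ afterwards. It is therefore a randomized strategy for the formula game, and it wins with probability at most $3/4$.

Let an arbitrary strategy make an early move with probability $a$. We can replace its first early move and all subsequent play by a continuation with no early moves. Hence it wins without an early move with probability at most $\min\{3/4,1-a\}$. After its first early move, the value reported for $r_t$ is fixed and $r_t^*$ is still fair, so $K_t$ fails with conditional probability $1/2$. The winning probability is at most

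$$\min\{3/4,\,1-a\}+a/2\le7/8.\qquad\square$$

### A.4 Planar realization

We first show that *a nonzero vector in the span of the lines with at most three nonzero entries is a multiple of one line.*

For each option, view $w_{-2},\dots,w_{h+1}$ as a path whose edges are its lines. Label each edge by its third type, so that the labels are $o,g,j_1,\dots,j_h,\kappa(e)$. In a linear combination, the lines with nonzero coefficient form maximal subpaths. Both end vertices of each subpath have nonzero entries. If the support has size at most three, there is thus only one subpath.

Suppose this subpath has two or more edges. If its labels are distinct, they contribute at least two further nonzero entries, which is too many. Labels can repeat only if it is the whole path and $\kappa(e)=o$. In that case the support contains both tips, $g$, and $j_1,\dots,j_h$. So $h=0$ and both relays must cancel. The combination is then a multiple of

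$$L_{e,-1}-L_{e,0}+L_{e,1}=2[g]-4[w_{-2}]-4[w_1]+6[o],$$

which has four nonzero entries. This proves the claim.

**Lemma 7.** A vector orthogonal to all lines can be specified freely on the selectors, the checks, the dump and the types $w_0$. Equation (3) then determines its other entries. Treat the free entries of $X$ and $Y$ as variables.

By the claim, $X_\tau-X_{\tau'}$ and $Y_\tau-Y_{\tau'}$ are nonzero linear forms for $\tau\ne\tau'$. If $\{\tau,\tau',\tau''\}$ is not the support of a line, the claim also shows that $X_\tau-X_{\tau'}$ and $X_\tau-X_{\tau''}$ are linearly independent. The collinearity determinant of these three points is then a nonzero polynomial.

We have at most $T^3$ nonzero polynomials, each of degree at most two. Fix the variables one at a time from $\{0,4,8,\dots,8T^3\}$, keeping every polynomial nonzero. Each polynomial excludes at most two values, so a choice always exists and can be found by trying the values. By (3), the relay entries are multiples of 4, the tip entries are integers, and all entries have absolute value at most $16T^4$. $\square$

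### A.5 From masses to congruences

**Lemma 10.** Let $v=\sum_{e,m}\varphi_{e,m}L_{e,m}$ with real coefficients, and put $\theta_e=4\varphi_{e,0}$. Suppose that $v$ is within $\eta$ of an integer at every relay, and that $\|\theta-\hat\theta\|_\infty\le5\eta$ for some $\hat\theta\in\mathbb Z^E$. Then:

- at every tip, $v$ is within $4T\eta$ of an integer;
- at every check $j$, the number $v(j)-(A\hat\theta)_j/4$ is within $3T^2\eta$ of an integer.

*Proof.* At a relay, $v(w_m)=\varphi_{e,m}+\varphi_{e,m+1}$. Starting from $m=0$, induction shows that $\varphi_{e,m}-(-1)^m\hat\theta_e/4$ is within $(|m|+2)\eta\le T\eta$ of an integer. The tip entries are $-4\varphi_{e,-1}$ and $-4\varphi_{e,h+1}$, which gives the first statement.

Each option contributes at most one term to $v(j)$. The term is $-2\varphi_{e,m}$ if $j=j_m$, and $3\varphi_{e,h+1}$ if $j=\kappa(e)$. Modulo 4 we have $-2(-1)^m\equiv2$ and $3(-1)^{h+1}\equiv(-1)^h$. The term therefore differs from $A_{je}\hat\theta_e/4$ by an integer plus an error of at most $3T\eta$. There are at most $T$ options. $\square$

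We also use the following consequence of (3). With $\sigma_g(\theta)=\sum_{e\in E_g}\theta_e$,

$$v(g)=-\sigma_g(\theta)/2. \tag{6}$$

**Proposition 8(iii).** Given a winning final position $\hat\theta$, put $\varphi_{e,m}=(-1)^m\hat\theta_e/4$. Then $v$ vanishes at the relays and equals $\pm1/2$ at the selectors. By Lemma 10 it is integral at the tips and checks. It is integral at $o$ because its entries sum to zero and the number of selectors is even. Also $\|v\|_\infty\le2T$.

In each copy we can therefore select, from each class $\tau$, a number of units equal to its initial mass plus $v(\tau)$. Since $v$ is orthogonal to $\mathbf1$ and $\zeta$, this sample has size $N/2$ and error zero. So does its complement. $\square$

### A.6 A winning strategy gives small risk

We prove Proposition 8(i).

**Retiring a unit.** To *retire* a unit along a line, repeatedly move on that unit together with one untouched unit from each of the other two classes of the line, in the same copy. Stop when the unit is integral. Declare failure if this has not happened after $5k$ moves.

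In every use below, the other two coefficients of the line are at most four times that of the retiring unit in absolute value. The entries of direction (1) are within $\delta$ of nonzero integers proportional to these coefficients. The actual ratios are thus at most $(4+\delta)/(1-\delta)\le5$.

Untouched units have value $1/2$. They therefore allow the retiring unit to move by the same amount, at least $1/10$, in either direction. The step toward its nearer endpoint is no longer than the opposite step, so it has probability at least $1/2$. Five consecutive steps of this kind make the unit integral. A retirement fails with probability at most $(31/32)^k$.

**The policy.** In each copy, perform two stages.

1. Follow a strategy that always wins the game. To play $e\in E_g$, retire the unit of $g$ along $L_{e,0}$. Record $\hat\theta_e=+1$ if it ends at 0 and $\hat\theta_e=-1$ if it ends at 1.
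2. For every option, process the relays $w_{-1},w_0,\dots,w_h$ in this order. Use triples inside the class until at most two of its units are fractional. Retire these along $L_{e,-1}$ for $w_{-1}$, and along $L_{e,m+1}$ for $w_m$ with $m\ge0$.

A processed relay is never needed again in these stages. Each copy has at most $2T$ retirements, so $10Tk$ untouched units per class suffice. After any failure, finish arbitrarily.

**The risk.** A move inside one class changes no class mass. For a move along $L$, subtract a multiple of $L$ from the change in class masses so that one of its three entries vanishes. What remains is $\beta([\tau]-[\tau'])$ for two types $\tau,\tau'$. Auxiliary balance, $X\cdot L=0$ and $|X_\tau-X_{\tau'}|\ge1$ give $|\beta|\le3\delta$. Since $\zeta\cdot L=0$, it follows that $\|\Delta M\|_F\le3\delta$.

Suppose no failure occurs. In each copy, the total change in class masses is within $\eta=3N\delta$, entrywise, of a combination $v$ of lines. All selectors and relays are now integral. Equation (6) gives $|\theta_e-\hat\theta_e|\le2\eta$ for the played options, and $\theta_e=\hat\theta_e=0$ for the others.

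Since $A\hat\theta\equiv0\pmod4$, Lemma 10 puts every tip and check mass within $4T^2\eta$ of an integer. Each copy retains its integer total mass, so the dump mass is within $4T^3\eta$ of an integer. Finish with Lemma 9, using the base points $X_\tau+3Bc$. By (2) and Proposition 1,

$$J\le9N\delta^2+\big(144T^3N^2\delta+48N^2\delta\big)+3N\cdot2Td\,(31/32)^k\le210N^5(31/32)^k,$$

where we used $Td\le N$. $\square$

### A.7 Every policy pays for a losing game

We prove Proposition 8(ii). The first lemma shows that every cheap step is close to a step along one line.

**Lemma 11.** Let $y$ be the change in class masses during a flight or landing step. Then $y=\gamma L+\rho$, where $L$ is a line in one copy, possibly $\gamma=0$, and

$$\|\rho\|_1\le24B^2\|\Delta M\|_F.$$

The line depends only on the chosen units, and $\gamma,\rho$ are linear in $y$.

*Proof.* The entries of $y$ sum to zero, and distinct values of $\zeta$ differ by at least $1/(2B)$. There are three cases.

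*The units lie in one copy and meet at most two classes, or the three classes of a line.* In the latter situation subtract a multiple of that line to cancel one entry. In both situations $\rho=\beta([\tau]-[\tau'])$ for some $\tau\neq\tau'$, and $\|\Delta M\|_F=|\beta||\zeta_\tau-\zeta_{\tau'}|$. Hence $\|\rho\|_1\le4B\|\Delta M\|_F$.

*The units lie in one copy and meet three classes that do not form a line.* Take $\rho=y$. Auxiliary balance gives $|X\cdot y|\le\delta\|y\|_1$, and (4) gives $|Y\cdot y|=2B\|\Delta M\|_F$. On these three types, the matrix with rows $\mathbf1,X,Y$ has a nonzero integer determinant. Cramer's rule yields

$$\|y\|_1\le6B\big(\delta\|y\|_1+2B\|\Delta M\|_F\big).$$

Since $6B\delta\le1/2$, the bound follows.

*The units meet more than one copy.* Take $\rho=y$. A class that is the only one met in its copy has $|y_\tau|\le\|\Delta M\|_F$. If two classes $\tau,\tau'$ share a copy, the third is alone. Then both $|y_\tau+y_{\tau'}|$ and $|\zeta_\tau y_\tau+\zeta_{\tau'}y_{\tau'}|$ are at most $\|\Delta M\|_F$. It follows that $|y_\tau|,|y_{\tau'}|\le6B\|\Delta M\|_F$, so $\|y\|_1\le13B\|\Delta M\|_F$. $\square$

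Fix any policy. Accumulate the coefficients $\gamma$ into $\varphi_{e,m}$, separately for each copy, and the remainders $\rho$ into a vector $R$. Given the past and the chosen units, a step is a mean-zero multiple of a fixed vector. The remainders are therefore martingale differences, and (2) gives

$$\mathbb E\|R\|_2^2\le(24B^2)^2J(\pi). \tag{7}$$

In each copy, $\theta=(4\varphi_{e,0})_e$ is a martingale in $\mathbb R^E$. At most one of its coordinates changes in a step, and that coordinate is known before the coin is tossed. The changes need not be legal game moves. The next potential extends the game value to cover them.

**A separately convex potential.** Set $W=0$ at lattice points that are not positions, and define on $\mathbb Z^E$

$$f(\theta)=W(\theta)+2\sum_g\big(|\sigma_g(\theta)|-1\big)_+.$$

We claim that $f(\theta+\mathbf1_e)+f(\theta-\mathbf1_e)\ge2f(\theta)$ for every $\theta$ and every $e\in E_g$, where $\mathbf1_e$ is the basis vector of $e$. The second summand of $f$ is convex. There are three cases.

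- If $\theta$ is not a position, then $W(\theta)=0$, and $W\ge0$ gives the claim.
- If $\theta$ is a position with $g$ unplayed, then playing $e$ is legal. Thus $2W(\theta)\le W(\theta+\mathbf1_e)+W(\theta-\mathbf1_e)$.
- If $\theta$ is a position with $g$ played, then $|\sigma_g(\theta)|=1$. The second summand has second difference 2, while that of $W$ is at least $-2$.

Let $F$ be the multilinear interpolation of $f$ on each unit cube. Along a coordinate, $F$ is an average of piecewise linear interpolants of convex sequences, so it is convex. Adjacent values of $f$ differ by at most 3, so $F$ is 3-Lipschitz in the $\ell_1$ norm. Applying Jensen's inequality at each step gives, for the terminal $\theta$ of any copy,

$$\mathbb EF(\theta)\ge F(0)=W(0)\ge1/8. \tag{8}$$

**The terminal value.** Fix a copy, and let $\eta$ be the largest absolute entry of $R$ in that copy. The total change in class masses is $\pm1/2$ at the selectors and integral elsewhere. It differs from $v=\sum\varphi_{e,m}L_{e,m}$ by at most $\eta$ in each entry.

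From (3), $\theta_e=4v(w_{-1})+v(w_{-2})$. Hence some $\hat\theta\in\mathbb Z^E$ satisfies $\|\theta-\hat\theta\|_\infty\le5\eta$. Equation (6) and Lemma 10 give

$$\sum_g\big||\sigma_g(\hat\theta)|-1\big|\le7T\eta,\qquad\operatorname{dist}\big((A\hat\theta)_j/4,\mathbb Z\big)\le4T^2\eta\quad\text{for every check }j.$$

Every lattice point satisfies

$$f(\hat\theta)\le2\sum_g\big||\sigma_g(\hat\theta)|-1\big|+4\sum_j\operatorname{dist}\big((A\hat\theta)_j/4,\mathbb Z\big).$$

This is immediate if $W(\hat\theta)=0$. Otherwise $\hat\theta$ is a position that is unfinished or violates a check. The left side is then at most 1 and the right side is at least 1.

Combining these estimates with the Lipschitz bound,

$$F(\theta)\le14T\eta+16T^3\eta+15T\eta\le45T^3\eta.$$

By (8), $\mathbb E\eta^2\ge(360T^3)^{-2}$ in every copy. Summing over the copies and using (7),

$$J(\pi)\ge\frac{d}{(8640\,T^3B^2)^2}=c_0\,d\,T^{-22}.\qquad\square$$

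### A.8 Theorem 4 and Corollary 5

**Hardness.** Apply Proposition 8 to the games of Lemma 6. Take $k=T^a$, where $a$ is a sufficiently large integer depending only on $\varepsilon$. Then $2^{-k}\le1/(12B)$.

For (a), take $d=1$, so that $T^a\le N\le10T^{a+2}$. For large $a$,

$$c_0T^{-22}\ge N^{-\varepsilon}\qquad\text{and}\qquad210N^5(31/32)^k\le2^{-N^{1-\varepsilon}}.$$

For (b), choose an integer $s$ with $1/\varepsilon<s<2/\varepsilon$ and take $d=k^{s-1}$. Then $k^s\le N\le10T^2k^s$. For large $a$, the inequality $s\varepsilon>1$ gives $c_0dT^{-22}\ge N^{1-\varepsilon}$. The inequality $s\varepsilon/2<1$ gives $210N^5(31/32)^k\le2^{-N^{\varepsilon/2}}$.

In both cases the instance is constructed in polynomial time. Proposition 8(iii) supplies the zero-risk sample.

**Membership in PSPACE.** Rescale the scores to integers. Each move multiplies a common denominator of the state by the absolute value of one entry of (1), so all reachable states have polynomial bit length. The Bellman recursion has depth at most $N$. Evaluate it depth first, rounding each value to $b$ binary places. Minima and averages do not amplify errors, so the final error is $O(N2^{-b})$. Polynomially large $b$ separates the two cases. $\square$

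**Corollary 5.** On a half-sample instance, the squared error of a sample is at most $4N^2$. The risk of any polynomial-time policy can therefore be estimated by simulation to any inverse-polynomial additive accuracy, with bounded error probability. Approximating the rational branch probabilities by fair bits adds only exponentially small bias. Apply Theorem 4 with $\varepsilon/2$, and let $N$ be large.

A policy as in item 1 has risk at most $2N^{-\varepsilon}$ in the low-risk case and at least $N^{-\varepsilon/2}$ in the high-risk case. A policy as in item 2 has risk at most $2N^{1-\varepsilon}$ or at least $N^{1-\varepsilon/2}$, respectively. Simulation distinguishes the cases, which puts PSPACE in BPP.

For item 3, first estimate $J(\mu)$ to within $N^{-\varepsilon/2}/4$. An estimate below $N^{-\varepsilon/2}/2$ identifies the low-risk case. Otherwise $J(\mu)\ge N^{-\varepsilon/2}/4$. The ratio $J(\mu)/J^*$ is then at least $2^{N^{1-\varepsilon/2}}N^{-\varepsilon/2}/4$ in the low-risk case. By Proposition 1, it is at most $4N^{\varepsilon/2}$ in the high-risk case. An estimate within a factor $2^{N^{1-\varepsilon}}$ separates these ranges.

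For the last statement, a prover sends the circuit describing the policy. The verifier simulates it, replacing any illegal output by a fixed legal choice, and tests whether its risk is small. A circuit as in item 1 passes in the low-risk case, and every circuit fails with high probability in the high-risk case. This puts PSPACE in MA. $\square$
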